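# One Scan, One Sum: A Short Proof that RheoSampling Is Lossless

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding speeds up a language model by checking many drafted tokens at once. RheoSampling (Hu, Weng, Zhang and Yairi, 2026) places sampled tokens in a draft tree that is expanded and pruned by score, so the samples help decide which candidates get checked. Its main theorem says that the output nevertheless follows the target distribution exactly. The original proof inducts on the pruning budget and tracks how equivalence classes of random trees split. We give a direct proof. When all possible nodes are sorted by score, expansion and pruning become a single scan of a list, and changing one sample leaves that list intact up to the sample's own node. The error in the probability of a length-$L$ output then telescopes into $L$ terms, each of mean zero. The argument covers every budget, width, depth and number of lead tokens, including tied scores.

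## 1 Introduction

Large language models produce one token per forward pass. Speculative decoding [1, 2] lowers this cost by letting a small model propose tokens, which the target model verifies in parallel. EAGLE-2 [3] arranges the proposals in a dynamic tree: it expands the best nodes of each layer and then keeps the best nodes overall. RheoSampling [4] adds one sampled child to each expanded node. That child is ranked by a proxy weight and verified with its true sampling probability.

Correctness is delicate because a sample affects its siblings, its descendants and, through the shared budget, other branches. Hu et al. [4] group unpruned trees by their $k$ best nodes and induct on $k$. Their central lemma shows that the next node has the same position throughout a class, that its token is constant on the class if the position is deterministic, and that it has the right conditional law otherwise. They then compare the output laws of consecutive trees, case by case. This is the only earlier proof of the theorem that we know.

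In this paper we fix the output sequence and study only the $L$ samples attached to its proper prefixes. The law of the pruned tree never has to be described. Our contributions are:

- **Tree construction as one scan.** We label the complete $K$-ary tree in advance. All outcomes then share one node set, and expansion and pruning are handled together. The only structural fact we need is a deterministic statement about changing one sample.
- **Losslessness from one sum.** A telescoping identity replaces the equivalence classes, the induction on the budget and the comparison of continuations. Each term vanishes because it is a product of two independent factors, one of mean zero.

## 2 Preliminaries

### 2.1 Stochastic Dynamic Trees

We restate the algorithm of [4]. Fix a context, a finite vocabulary $\mathcal V$, integers $0\le m<K\le|\mathcal V|$, a depth $D\ge1$ and a budget $R\ge1$. A *word* is a finite sequence of tokens. Let $p_w$ and $q_w$ be the target and draft next-token distributions after the word $w$, and put $p(v_1\cdots v_L)=\prod_{i}p_{v_1\cdots v_{i-1}}(v_i)$.

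**Candidate pools.** Given $w$, list the tokens as $x_1,x_2,\dots$ by decreasing $q_w$, with a fixed rule for ties. Let $z=\sum_{i>m}q_w(x_i)$, and let $\tilde q_w$ be $q_w$ conditioned on $\{x_i:i>m\}$. (If $z=0$, take any distribution on this set.) The pool of $w$ consists of $K$ distinct weighted tokens.

| Positions | Tokens | Weights |
|---|---|---|
| $1,\dots,m$ (lead) | $x_1,\dots,x_m$ | their $q_w$-probabilities |
| $m+1$ (sampled) | $Y_w\sim\tilde q_w$ | the proxy $\pi_w$ |
| $m+2,\dots,K$ (fill) | the first unused tokens of the list | their $q_w$-probabilities |

The proxy is $\pi_w=\min\{q_w(x_m),z\}$ for $m\ge1$ and $\pi_w=q_w(x_1)$ for $m=0$. It does not depend on $Y_w$. Since the tokens are sorted and $z\ge q_w(x_{m+1})$,

$$
\text{every fill weight}\;\le\;q_w(x_{m+1})\;\le\;\pi_w\;\le\;1. \tag{1}
$$

**Ranking.** The root has the empty word and score $1$. Expanding a node with word $w$ *generates* one child for each entry of the pool of $w$, using a fresh independent sample. The child's word is $w$ followed by its token, and its score is the parent's score times its weight. We name a node by its *address*, the sequence of pool positions leading to it.

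Node $a$ *precedes* node $b$, written $a\prec b$, if it has the higher score. Ties go to the shallower node and then to the lexicographically smaller address, that is, from left to right. All weights are at most $1$, so a parent precedes its children.

**Expansion and pruning.** The drafter expands the root. For $d=1,\dots,D-1$ in turn, it then expands the first $K$ generated nodes of depth $d$ under $\prec$. The pruned tree $T_R$ consists of the root and the first $R$ generated non-root nodes, or all of them if there are fewer. It is closed under taking parents.

### 2.2 Verification

At a node of $T_R$ with word $w$, the verifier emits one token as follows, using fresh randomness.

1. If the sampled child is not in $T_R$, set $r=p_w$. If it is, emit $Y_w$ with probability $\min\{1,p_w(Y_w)/\tilde q_w(Y_w)\}$, and on rejection let $r$ be the normalization of $(p_w-\tilde q_w)_+$.
2. If nothing has been emitted, try the tokens $u$ of the other children in $T_R$, in any order. Emit $u$ and stop with probability $r(u)$. Otherwise set $r(u)=0$ and renormalize.
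3. If all candidates are rejected, emit a draw from the current $r$.

Verification starts at the root and follows the emitted tokens. Once it reaches a leaf or leaves $T_R$, later tokens are drawn autoregressively from $p$. The resulting sequence is $\mathrm{Rheo}(T_R)$.

## 3 Method

### 3.1 The Obstacle to Averaging Layer by Layer

For a static tree, one averages over the samples in order of depth. Under global pruning, however, the rule used for the first token can depend on a sample drawn for the second.

Take $\mathcal V=\{A,B,C\}$, $K=2$, $m=1$, $D=3$ and $R=4$. Let $q_\varnothing=q_{AC}=(0.8,0.1,0.1)$ and $q_A=(0.5,0.3,0.2)$, and let $q_w=(0.4,0.3,0.3)$ otherwise.

| Sample | Addresses kept, with scores |
|---|---|
| $Y_A=B$ | $1\ (0.8)$, $11\ (0.4)$, $12\ (0.4)$, $2\ (0.2)$ |
| $Y_A=C$ | $1\ (0.8)$, $11\ (0.4)$, $12\ (0.4)$, $121\ (0.32)$ |

Node $2$, the sampled child of the root, survives only when the deeper node $12$ holds $B$. This influence runs backward in depth but forward in rank, since $12\prec2$. We therefore work in rank order.

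### 3.2 Expansion and Pruning as a Single Scan

**The full tree.** Draw $Y_w\sim\tilde q_w$ independently for every word $w$ in advance, and write $Y=(Y_w)_w$. Use the resulting pools to give a word and a score to *every* address of length at most $D$, whether or not the drafter would generate it. We call this the *full tree*. Distinct nodes have distinct words, because siblings have distinct tokens.

Let the drafter read its samples from $Y$. It reads each entry at most once, and the entries it reads at one depth are selected by entries with shorter words. Hence $T_R$ has the same law as before.

**The scan.** List the nodes of the full tree in the order $\prec$. Mark the root as kept and expanded, and go down the rest of the list. Skip a node if its parent, which came earlier, is not marked expanded. Otherwise mark the node *generated*, and also mark it

- *expanded*, if its depth is less than $D$ and fewer than $K$ earlier nodes of that depth were generated;
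- *kept*, if fewer than $R$ earlier non-root nodes were generated.

These are the rules of Section 2.1, since being among the first $n$ members of a set means having fewer than $n$ predecessors in it. The kept nodes therefore form $T_R$, and **the marks on a node depend only on the list of addresses up to and including that node.**

## 4 Theoretical Guarantees

The following is Theorem 1 of [4].

**Theorem 1 (Losslessness).** *For every $R\ge1$, every $L\ge1$ and every word $v=v_1\cdots v_L$,*

$$
\mathbb E_{T_R}\Bigl[\Pr\bigl(\mathrm{Rheo}(T_R)_{1:L}=v\bigr)\Bigr]=p(v).
$$

*The same holds if decoding continues by fresh rounds of RheoSampling in place of autoregressive sampling.*

**Proof sketch.** (i) Given $Y$, the probability of emitting $v$ is a product of $L$ factors. Each is either a target probability or a function of one sample whose mean is that target probability (Lemma 3). (ii) Changing a sample does not alter the scan up to its own node (Lemma 4). (iii) Starting from $p(v)$, we substitute the sample-dependent factors in rank order. By (ii), each substitution adds a term of mean zero. The complete proof is in Appendix A.

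**Why the order is needed.** It would not suffice to show that each sampled node survives independently of its own token. Take $\mathcal V=\{A,B,C\}$, $K=D=2$ and $m=1$, with $q_w=(\frac12,\frac14,\frac14)$ and $p_w=(\frac12,\frac12,0)$ for all $w$. A kept sample $B$ then forces the output $B$, and a kept sample $C$ forces $A$.

Now prune by a different rule. Keep node $1$ always, node $2$ exactly when $Y_A=C$, node $12$ exactly when $Y_\varnothing=C$, and no other non-root node. Each sampled node survives independently of its own token. Yet for $(Y_\varnothing,Y_A)=(B,B),(B,C),(C,B),(C,C)$, the output $AA$ has probability $\frac14,0,0,1$. The average is $\frac5{16}$, whereas $p(AA)=\frac14$. Lemma 4 rules out this circular dependence.

**Remark 2 (Scope).** The proof works for any proxy that is fixed before sampling and satisfies (1). It also works for any distribution $\tilde q_w$ on the non-lead tokens, provided that the drafter and verifier use the same one. It thus covers the alternative proxies, temperature scaling and sparse drafts discussed in [4]. Score thresholds and depth-dependent expansion widths can be added to the scan without changing the argument.

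## 5 Related Work

**The original analysis.** The algorithm and the theorem are due to Hu et al. [4], as is inequality (1). Their induction also follows rank order, and the last step in the proof of their slot-determinism lemma notes that the nodes affected by a sample rank below it. Lemma 4 builds on that observation. What we add is that, on the full tree, it is the only structural fact required. We never have to locate the next admitted node or compute a law conditional on the nodes already admitted.

**Adaptive admission of sampled tokens.** DySpec [5] grows its tree best-first and explains that a token's value must not affect whether it is kept. DSpark [6] formulates a non-anticipation requirement for chains and exhibits the bias that arises without it. TreeSpark [7, Proposition 1] gives an exactness guarantee for policies that admit each slot before observing its token and never discard or reorder draws by value. RheoSampling draws first and prunes afterward, so for it a property of this kind has to be proved. Other methods avoid the question by fixing the topology before sampling [8] or by verifying with shared Gumbel noise [9, 10]. Their guarantees concern different algorithms.

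**Standard tools.** The computation in Lemma 3 is the speculative sampling identity of [1, 2]. Drawing all randomness in advance is a standard coupling device. Substituting one factor at a time is the familiar hybrid, or martingale-difference, argument.

## 6 Conclusion

Although RheoSampling builds its tree layer by layer, all its decisions can be made in one pass in rank order. In that order, a sample has no effect on any decision up to and including the one about its own node. A single telescoping sum then carries the one-token identity of speculative sampling over to whole sequences.

## References

[1] Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[2] C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.

[3] Y. Li, F. Wei, C. Zhang and H. Zhang. EAGLE-2: Faster inference of language models with dynamic draft trees. EMNLP, 2024.

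[4] Q. Hu, Y. Weng, B. Zhang and T. Yairi. RheoSampling: Resolving the one-hot dilemma in stochastic dynamic-tree speculative decoding. arXiv:2609.21827.

[5] Y. Xiong, R. Zhang, Y. Li, T. Wu and L. Zou. DySpec: Faster speculative decoding with dynamic token tree structure. arXiv:2410.11744.

[6] X. Cheng et al. DSpark: Confidence-scheduled speculative decoding with semi-autoregressive generation. arXiv:2607.05147.

[7] H. Zhou, H. Wang and X. Wang. TreeSpark: Calibrated, load-adaptive draft trees for semi-autoregressive speculative decoding. arXiv:2609.22098.

[8] Y. Weng, Q. Hu and T. Yairi. Tsubame: Tree replay for diffusion-based speculative decoding. arXiv:2609.33652.

[9] G. Zeng and A. Zanette. Speculative decoding is less speculative than you think. arXiv:2611.27891.

[10] J. Yi, D. Y. Fu and Y.-X. Wang. Gumbo: Gumbel optimized high-temperature speculative sampling. arXiv:2612.44440.

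## Appendix A: Proof of Losslessness

### A.1 Notation

We use the samples $Y$, the full tree and the scan of Section 3.2. Each $Y_w$ ranges over the support of $\tilde q_w$. Call a word $w$ *active* if $T_R$ contains the sampled child of a node with word $w$.

### A.2 One Token and One Sample

**Lemma 3 (Next-token law).** *For each word $w$ there is a non-random function $\kappa_w$ with $\mathbb E\,\kappa_w(Y_w,u)=p_w(u)$ for all tokens $u$, such that the following holds. Given $Y$, and given that the output so far is $w$, the next token has law $\kappa_w(Y_w,\cdot)$ if $w$ is active and law $p_w$ otherwise.*

*Proof.* Emitting $u$ with probability $r(u)$, and otherwise drawing from $r$ conditioned to avoid $u$, produces a draw from $r$. Applying this from the last candidate back to the first shows that steps 2 and 3 of the verifier together draw from the $r$ set in step 1, whatever the candidates are. An inactive word therefore gives the law $p_w$, both during verification and after it has ended.

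For an active word, put $\alpha(y)=\min\{1,p_w(y)/\tilde q_w(y)\}$ and

$$
Z=\sum_y\bigl(\tilde q_w(y)-p_w(y)\bigr)_+=\sum_y\bigl(p_w(y)-\tilde q_w(y)\bigr)_+ .
$$

Let $r=(p_w-\tilde q_w)_+/Z$. If $Z=0$, rejection never occurs and we take $r=p_w$. When $Y_w=y$, the next token has law

$$
\kappa_w(y,u)=\alpha(y)\,\mathbf 1[u=y]+\bigl(1-\alpha(y)\bigr)\,r(u).
$$

Its mean over $y\sim\tilde q_w$ is $\min\{p_w(u),\tilde q_w(u)\}+Z\,r(u)=p_w(u)$. $\square$

**Lemma 4 (Changing one sample).** *In the full tree, let $\sigma$ be the sampled child of a node $a$ with word $w$. Change $Y_w$ and no other sample. Then the nodes preceding $\sigma$ stay the same, in the same order and with the same words. For each of them, and for $\sigma$, membership in $T_R$ is unchanged.*

*Proof.* Let $\mathcal B$ be the set of addresses consisting of $\sigma$, its fill siblings and all their descendants. Only $a$ has the word $w$, and the lead entries of its pool do not involve $Y_w$. So every node outside $\mathcal B$ keeps its word and score. The node $\sigma$ also keeps its score, which is $\pi_w$ times that of $a$.

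Both before and after the change, $\sigma$ is the first node of $\mathcal B$. Indeed, its fill siblings follow it by (1) and the left-to-right tie rule, and descendants follow their ancestors. In both cases, then, the predecessors of $\sigma$ lie outside $\mathcal B$, where nothing has changed. The two sorted lists of addresses therefore agree up to and including $\sigma$, and the scan marks these nodes identically. $\square$

### A.3 Proof of Theorem 1 via a Telescoping Sum

Fix $v=v_1\cdots v_L$. For $1\le i\le L$, put

$$
w_i=v_1\cdots v_{i-1},\qquad \mu_i=p_{w_i}(v_i),\qquad X_i=\kappa_{w_i}(Y_{w_i},v_i).
$$

Let $J$ be the random set of indices $i$ for which $w_i$ is active. By Lemma 3, $\mathbb E X_i=\mu_i$ and

$$
\Pr\bigl(\mathrm{Rheo}(T_R)_{1:L}=v\mid Y\bigr)=\prod_{i\in J}X_i\prod_{i\notin J}\mu_i .
$$

**The sum.** For $j\in J$, let $\sigma_j$ be the sampled child of the node with word $w_j$, and let $J_j=\{i\in J:\sigma_i\prec\sigma_j\}$. Start from $p(v)=\prod_i\mu_i$, and replace $\mu_j$ by $X_j$ for one $j\in J$ at a time, in the order in which the scan meets the nodes $\sigma_j$. Adding up the changes gives

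$$
\Pr\bigl(\mathrm{Rheo}(T_R)_{1:L}=v\mid Y\bigr)-p(v)=\sum_{j=1}^L(X_j-\mu_j)\,H_j, \tag{2}
$$

where $H_j=0$ for $j\notin J$, and

$$
H_j=\prod_{i\in J_j}X_i\prod_{i\notin J_j\cup\{j\}}\mu_i\qquad\text{for } j\in J .
$$

**Each term has mean zero.** We claim that $H_j$ does not depend on $Y_{w_j}$. Fix all other samples. If no value of $Y_{w_j}$ puts $j$ in $J$, then $H_j=0$ for every value. Otherwise start from a value that does, and change it to any other.

By Lemma 4, the node $\sigma_j$ is still kept and its parent still has the word $w_j$, so $j$ stays in $J$. The set $J_j$ is determined by the kept sampled nodes preceding $\sigma_j$ and by the words of their parents, which also precede $\sigma_j$. By the same lemma, $J_j$ is unchanged. Finally, $X_i$ is unchanged for $i\ne j$, because $w_i\ne w_j$. This proves the claim.

Thus $X_j$ is a function of $Y_{w_j}$, while $H_j$ is a function of the other samples. By independence,

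$$
\mathbb E\bigl[(X_j-\mu_j)H_j\bigr]=\mathbb E[X_j-\mu_j]\;\mathbb E[H_j]=0 .
$$

Taking expectations in (2) proves the first assertion.

**Repeated rounds.** Induct on $L$, for all contexts and drafters at once, the case $L=0$ being trivial. Condition on the whole first round, which emits a nonempty word $W$. Fewer than $L$ further tokens are needed, so by induction the later rounds produce them with the target law given $W$. This is also the law of the autoregressive continuation, so the second assertion follows from the first. $\blacksquare$

## Appendix B: Limitations

**Assumptions.** Like the original proof, ours assumes that different pools use independent samples and that expansion and pruning use the same ranking, with the tie rule of Section 2.1.

**Efficiency.** The result concerns only the output distribution. It adds nothing to the acceptance-rate analysis or the experiments of [4].
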